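\documentclass[journal,11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sinc}{sinc}

\title{\huge The Cost of Not Knowing a Sparse/Diffuse Channel: Sharp Pre-Log Bounds for Arbitrary Delay-Doppler Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

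\begin{abstract}
Vehicle-to-vehicle (V2V) channels combine specular paths with diffuse scattering that fills a U-shaped region of the delay-Doppler plane. We ask how many degrees of freedom are lost because such a channel is not known in advance, whatever signaling and receiver are used. The model is a single-antenna, discrete-time channel with finitely many taps, a stationary Gaussian diffuse part, and finitely many deterministic specular paths. If the diffuse part has area $\alpha>0$, we prove that the noncoherent capacity pre-log lies between $(1-\alpha)_+$ and $1/(1+\min\{\alpha,1\})$. No assumption is made on the shape of the support or on the correlation between taps. The upper bound is the best possible for every $\alpha$, and it is attained whenever $\alpha$ is rational or exceeds one. The lower bound is known to be attained by flat fading under a peak constraint, for $\alpha\le1$. Thus area determines the pre-log to within $\alpha^2$, but not exactly, and specular paths of zero area can raise it. When only the first tap is diffuse, with a spectrum bounded below on an interval and zero elsewhere, and the last tap is a single specular path, the pre-log equals $\max\{1-\alpha,1/2\}$. Finally, consider a U-shaped support with independent taps, whose base and arms have areas $\alpha_1,\alpha_2<1$. In the limit of long, thin arms, nested pilots achieve $(1-\alpha_1)(1-\alpha_2)$, which exceeds $1-\alpha_1-\alpha_2$.
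\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{link} between two moving vehicles changes quickly, and part of its signal space has to be spent on learning it. How large a part depends on the propagation geometry. Starting from the model in \cite{karedal}, Beygi, Mitra and Str\"om \cite{beygi} showed that the V2V spreading function has three regions. Region $R_1$ has short delays and the full Doppler range of the static scatterers. Region $R_2$ consists of two Doppler strips that extend to long delays. Diffuse scattering is confined to the U-shaped set $R_1\cup R_2$, while the remaining region $R_3$ contains only specular paths. Their estimator exploits this hybrid sparse/diffuse structure (see also \cite{michelusi}). Behind such designs lies a more basic question: what does the structure imply for the data rate, once the signaling and the receiver are both optimized?

At high signal-to-noise ratio (SNR), the answer is measured by the pre-log $\chi$, the limiting ratio of noncoherent capacity to $\log\snr$. A known channel has pre-log one. For channel identification, the relevant parameter is the area $\alpha$ of the delay-Doppler support, regardless of its shape \cite{bello,pfander}. This suggests the formula $\chi=1-\alpha$.

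Lapidoth \cite{lapidoth} proved this formula for stationary Gaussian \emph{flat} fading with an arbitrary spectrum, under a peak constraint. For stationary multipath fading, Koch and Lapidoth \cite{koch} showed that capacity grows as $\log\log\snr$ when each of finitely many paths has finite entropy rate. That assumption excludes both band-limited Doppler spectra and specular paths. Formulas of the type $1-\alpha$ hold for doubly selective block fading with continuously distributed inputs \cite{kannu1}, and for sparse time-invariant block fading \cite{kannu2}. The continuous-time analysis in \cite{durisi} uses the capacity of a nonfading channel as its upper bound. We know of no published converse that accounts for the area of a general stationary multipath channel.

The difficulty is that the input decides how much of the channel is excited. A structured input can leave some channel dimensions unobserved, and these need not be learned. This effect is familiar from the use of fewer antennas in \cite{zheng}, and subspace alignment has recently been applied to Doppler-impaired OFDM \cite{orellana}. A converse must cover every such input, including nonlinear signal sets and amplitudes that scale as powers of the SNR.

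Herein, we show that an input cannot avoid exciting the channel while it carries data. Each degree of freedom that reaches a coherent receiver forces at least $\min\{\alpha,1\}$ degrees of freedom of the channel into the output. The proof borrows from the work on linear independence of Gabor systems \cite{lawrence,malikiosis} the idea of isolating one monomial of a determinant and evaluating its coefficient by Chebotar\"ev's theorem. We turn this into an entropy inequality and apply it to many minors with a common ordering of the variables. One achievability proof uses the Jacobian method of \cite{morgenshtern,koliander}, and our sampling patterns are of the multicoset type \cite{venkat}.

For the model of Section \ref{sec:model}, our contributions are the following.
\begin{enumerate}
\item We prove $(1-\alpha)_+\le\chi\le1/(1+\min\{\alpha,1\})$ for every diffuse support of area $\alpha>0$, every correlation between taps, and every finite set of specular paths.
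\item We show that the upper bound cannot be improved for any $\alpha$. It is attained, by hybrid channels, when $\alpha$ is rational or exceeds one.
\item We find the exact pre-log, $\max\{1-\alpha,1/2\}$, when only the first tap is diffuse, its spectrum fills an interval, and the last tap is a single specular path.
\item We show that U-shaped supports with sufficiently long and thin arms have pre-log strictly above $1-\alpha$, with or without specular paths.
\end{enumerate}

Section \ref{sec:tools} presents two general tools, and Section \ref{sec:model} describes the channel. The bounds for arbitrary geometry are in Section \ref{sec:bounds}. Section \ref{sec:spec} treats specular paths, Section \ref{sec:v2v} treats the V2V geometry, and Section \ref{sec:conc} concludes. The longer proofs are in the Appendices.

\emph{Notation}: Vectors and matrices are bold, $\mat X^H$ is the conjugate transpose, and $\preceq$ is the semidefinite order. Differential entropy is $\ent(\cdot)$, logarithms are natural, and $(a)_+=\max\{a,0\}$. The measure or cardinality of a set is $|\cdot|$. Frequencies are taken modulo one. We write $\Lambda=\log\snr$ and $\epsilon^2=1/\snr\le1$. Constants in $O(\cdot)$ may depend on the channel and on fixed auxiliary parameters, but not on the block length, the SNR, or the input.

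\section{Entropy and Leading Monomials: Key Tools}\label{sec:tools}
\subsection{An Entropy Inequality for Polynomials}
\begin{defn}
Order the variables as $\xi_1,\xi_2,\dots,\xi_n$. Of two monomials, the larger is the one with the higher exponent in the first variable where they differ. The \emph{leading term} of a polynomial is its term with the largest monomial.
\end{defn}

A random vector with high entropy cannot make a polynomial very small. The first lemma says which conditional entropies matter.

\begin{lem}\label{lem:lead}
Let $\boldsymbol\xi\in\mathbb C^n$ have finite second moments and finite differential entropy. Let $f$ be a polynomial with leading term $c\prod_{u\in\cU}\xi_u$. For $0<\eta\le1$,
\begin{equation}
\E\log|f(\boldsymbol\xi)|^2\ge\log|c|^2+\sum_{u\in\cU}\Big[(1+\eta)\,\ent(\xi_u\mid\xi_{u+1},\dots,\xi_n)-2\E|\xi_u|^2-c_\eta\Big],
\end{equation}
where $c_\eta$ depends only on $\eta$.
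\end{lem}

\begin{rem}
This is an entropic form of the principle that a polynomial is no more singular than its leading monomial; compare \cite{demailly}. The conditional entropies depend only on the ordering of the variables. We can therefore average the inequality over many polynomials and then use the chain rule.
\end{rem}

\subsection{Periodic Sampling of Stationary Processes}
The second lemma controls the leading coefficients. For a set of frequencies $\cS$ and an integer $K$, the \emph{fiber} at $f$ is $\{\ell\in\mathbb Z_K: f+\ell/K\in\cS\}$.

\begin{lem}\label{lem:samp}
Let a scalar stationary process have spectral density at least one on $\cS$. Let $\cA\subset\mathbb Z_K$, and suppose that almost every fiber has at least $|\cA|$ elements. Assume one of the following:
\begin{enumerate}[(a)]
\item $K$ is prime;
\item almost every fiber contains $|\cA|$ cyclically consecutive elements;
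\item $\cA=\{0,1,\dots,|\cA|-1\}$.
\end{enumerate}
Then the covariance matrix of any finite set of samples at times in $\cA+K\mathbb Z$ is at least $\gamma\mat I$, where $\gamma>0$ depends only on $K$. In case (c) we may take $\gamma=16^{-K}$.
\end{lem}
Both lemmas are proved in Appendix \ref{app:tools}.

\section{Communication System Model}\label{sec:model}
As in \cite{beygi}, we use a tapped delay line with $M$ taps,
\begin{equation}\label{eq:model}
y[t]=\sum_{m=0}^{M-1}\big(h_m[t]+g_m[t]\big)\,x[t-m]+z[t],\qquad t=0,\dots,n-1,
\end{equation}
with $x[t]=0$ for $t<0$ and i.i.d.\ noise $z[t]\sim\mathcal{CN}(0,\epsilon^2)$.

\smallskip\noindent{\bf Assumption I:}
\begin{enumerate}[i.]
\item The diffuse part $(h_0[t],\dots,h_{M-1}[t])$ is a zero-mean, stationary, circularly symmetric Gaussian process with $M\times M$ spectral density $\mat F(\nu)$.
\item Each specular part $g_m[t]$ is a finite, possibly empty, sum of deterministic paths $\eta_ie^{j2\pi\nu_it}$.
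\item The input, the diffuse part and the noise are independent. Both terminals know $\mat F$ and $g$, and neither knows the realization of $h$.
\item The \emph{diffuse area} $\alpha=\int_0^1\rank\mat F(\nu)\,d\nu$ is positive.
\end{enumerate}
For independent taps, $\alpha$ is the sum of the measures of their Doppler supports. The definition also covers taps that are correlated by pulse-shape leakage.

Capacity is the limit of $n^{-1}\sup I(\mat x;\mat y)$ as $n\to\infty$, as in \cite{lapidoth,koch}. The pre-log $\chi$ is the limit of capacity divided by $\Lambda$. Our upper bounds hold for upper limits under the average constraint $\E\|\mat x\|^2\le n$. Our lower bounds hold for lower limits under the peak constraint $|x[t]|\le1$. Each therefore holds under either constraint, and an equality for $\chi$ includes the existence of the high-SNR limit.

Let $\mat X$ be the matrix with $(\mat X\mat h)[t]=\sum_mh_m[t]x[t-m]$. For a spectral density $\boldsymbol\Phi$, let $\mat C_{\boldsymbol\Phi}$ be the covariance matrix of $n$ consecutive samples, and put
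\begin{equation}
r_{\boldsymbol\Phi}(\mat x)=\log\det\big(\mat I+\epsilon^{-2}\mat X\mat C_{\boldsymbol\Phi}\mat X^H\big).
\end{equation}
This quantity is increasing and subadditive in $\boldsymbol\Phi$. By the chain rule,
\begin{equation}\label{eq:chain}
I(\mat x;\mat y)=\ent(\mat y)-\ent(\mat z)-I(\mat h;\mat y\mid\mat x),\qquad I(\mat h;\mat y\mid\mat x)=\E\,r_{\mat F}(\mat x).
\end{equation}
The output entropy satisfies, for every set $\cT$ of times,
\begin{equation}\label{eq:out}
\ent(\mat y_{\cT})+|\cT|\Lambda-O(n)\le\ent(\mat y)-\ent(\mat z)\le n\Lambda+O(n).
\end{equation}
The left inequality holds because each output outside $\cT$ contains fresh noise, and the right one is the Gaussian bound. We also use Szeg\H o's theorem in its matrix form \cite{wiener}: for fixed $c>0$,
\begin{equation}\label{eq:szego}
\lim_{n\to\infty}\frac1n\log\det\Big(\mat I+\frac{c}{\epsilon^2}\mat C_{\boldsymbol\Phi}\Big)=\int_0^1\log\det\Big(\mat I+\frac c{\epsilon^2}\boldsymbol\Phi\Big)d\nu=\Lambda\int_0^1\rank\boldsymbol\Phi\,d\nu+o(\Lambda).
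\end{equation}

\section{Pre-Log for Arbitrary Delay-Doppler Geometry}\label{sec:bounds}
The following inequality is the core of the converse.

\begin{thm}\label{thm:key}
Let Assumption I hold, and let $\beta=\min\{\alpha,1\}$. Fix $\eta>0$. For every $\snr\ge1$, all sufficiently large $n$, and every input with $\E\|\mat x\|^2\le n$,
\begin{equation}\label{eq:key}
I(\mat h;\mat y\mid\mat x)\ge\beta\,I(\mat x;\mat y\mid\mat h)-\eta n\Lambda-O(n).
\end{equation}
How large $n$ must be depends on the channel, $\eta$ and the SNR, but not on the input.
\end{thm}
Appendix \ref{app:key} contains the proof. Since data and channel share the same $n$ output dimensions, \eqref{eq:key} leads to our main result.

\begin{thm}\label{thm:main}
Every channel that satisfies Assumption I has
\begin{equation}\label{eq:main}
(1-\alpha)_+\le\chi\le\frac1{1+\min\{\alpha,1\}}.
\end{equation}
\end{thm}

{\bf Proof}: Independence of $\mat x$ and $\mat h$ gives $I(\mat x;\mat y)\le I(\mat x;\mat y\mid\mat h)$. By \eqref{eq:chain}, \eqref{eq:out} and \eqref{eq:key},
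\[
(1+\beta)I(\mat x;\mat y)\le(1+\eta)n\Lambda+O(n).
\]
Letting $n\to\infty$, then $\snr\to\infty$, then $\eta\to0$ proves the upper bound.

For the lower bound, take i.i.d.\ inputs, uniform on the unit disc. Then $\|\mat X\|^2\le M$, so \eqref{eq:szego} bounds $I(\mat h;\mat y\mid\mat x)/n$ asymptotically by $\alpha\Lambda+o(\Lambda)$.

Let $m_0$ be the first tap with a nonzero diffuse part, and let $\cT=\{m_0,\dots,n-1\}$. Condition on $\mat h$ and on the last $m_0$ inputs. The other inputs are mapped to $\mat y_\cT$ by a square matrix $\mat H+\mat G$, whose diffuse part $\mat H$ is triangular with diagonal entries $h_{m_0}[t]$. The matrices $\mat H$ and $e^{j\theta}\mat H$ have the same law. Jensen's formula in $e^{j\theta}$ therefore gives
\[
\E\log|\det(\mat H+\mat G)|\ge\E\log|\det\mat H|\ge-O(n).
\]
Hence $\ent(\mat y_\cT)\ge-O(n)$, and \eqref{eq:chain} and \eqref{eq:out} give $\chi\ge1-\alpha$. \hfill$\square$

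\begin{rem}
For $\alpha\le1$, the loss $1-\chi$ lies between $\alpha-\alpha^2$ and $\alpha$. For a highly underspread channel, then, no use of the geometry can reduce the loss by more than a fraction $\alpha$ of itself. By \cite{lapidoth}, the lower end of \eqref{eq:main} is attained for every $\alpha\le1$ by flat Rayleigh or Rician fading under the peak constraint.
\end{rem}

\section{The Effect of Specular Paths}\label{sec:spec}
\subsection{The Upper Bound Is Sharp}
Equality in the upper bound requires an input that excites only part of the diffuse channel but still fills the output space. Idle time slots can do the first if the Doppler spectrum is periodic. Specular echoes do the second, by carrying data into the idle slots.

\begin{thm}\label{thm:comb}
Let $a,b$ be positive integers with $a/b\le\alpha\le1$, and let $q=a+b$. Consider the channel with $M=a+1$ and $g_m[t]=\binom am$, in which only tap $0$ is diffuse. Let its spectral density be the indicator of
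\[
\{\nu:\ \mathrm{dist}(q\nu,\mathbb Z)\le\alpha/2\}.
\]
This channel has diffuse area $\alpha$ and $\chi\ge1-\alpha b/q$. In particular, $\chi=1/(1+\alpha)$ if $\alpha=a/b$.
\end{thm}
The proof is in Appendix \ref{app:comb}. For irrational $\alpha<1$, letting $a/b\uparrow\alpha$ shows that $1/(1+\alpha)$ is approached.

For $\alpha>1$, place diffuse taps of total area $\alpha$ at even delays and one specular path at delay one. Transmit at even times only. The odd outputs then form a nonfading channel, so $\chi=1/2$. Thus the upper bound in \eqref{eq:main} is the supremum of $\chi$ for every $\alpha>0$.

\begin{rem}
Take $a=1$ and $b=2$. The channel is $y[t]=(1+h_0[t])x[t]+x[t-1]+z[t]$, with $\alpha=1/2$, and its pre-log is $2/3$. Deleting the echo $x[t-1]$ leaves the area unchanged and lowers the peak-limited pre-log to $1/2$ \cite{lapidoth}.
\end{rem}

\subsection{One Diffuse Cluster}
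If the Doppler spectrum is an interval, specular paths help only beyond a threshold.

\begin{thm}\label{thm:single}
Let Assumption I hold with only tap $0$ diffuse. Suppose its spectral density is bounded below by a positive constant on an interval of length $\alpha\le1$ and vanishes elsewhere. Then, for any specular paths,
\begin{equation}
\chi\le\max\{1-\alpha,\tfrac12\}.
\end{equation}
Equality holds if $\alpha\le1/2$. It holds for all $\alpha\le1$ if $M\ge2$ and tap $M-1$ consists of a single specular path with nonzero gain.
\end{thm}
The proof is in Appendix \ref{app:single}. For example, at $\alpha=3/4$ and under the peak constraint, flat fading has pre-log $1/4$. With an interval spectrum, one echo raises it to $1/2$. The channel of Theorem \ref{thm:comb} has the same area and pre-log $4/7$.

\section{Nested Pilots for the V2V Channel}\label{sec:v2v}
We return to the three regions of \cite{beygi}. Fix $M_1\ge1$, $0<\nu_S<1/2$ and $0<\alpha_2<1$, and suppose that $\alpha_1=2\nu_SM_1<1$. For large $M$, put $\Delta\nu=\alpha_2/(2(M-M_1))$.

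\smallskip\noindent{\bf Assumption II:} Assumption I holds, and the taps are independent.
\begin{enumerate}[i.]
\item (Region $R_1$.) For $m<M_1$, the spectral density of $h_m$ is positive for $|\nu|\le\nu_S$ and zero elsewhere.
\item (Region $R_2$.) For $M_1\le m<M$, it is bounded below by a positive constant for $\nu_S-\Delta\nu\le|\nu|\le\nu_S$ and zero elsewhere.
\item (All regions.) The specular paths are arbitrary.
\end{enumerate}
The two diffuse regions have areas $\alpha_1$ and $\alpha_2$, so $\alpha=\alpha_1+\alpha_2$.

\begin{thm}\label{thm:v2v}
There is a constant $c$, depending only on $M_1$, $\nu_S$ and $\alpha_2$, such that for all sufficiently large $M$, every channel that satisfies Assumption II has
\begin{equation}
\chi\ge(1-\alpha_1)(1-\alpha_2)-cM^{-1/4}.
\end{equation}
\end{thm}

The scheme, analyzed in Appendix \ref{app:v2v}, uses two time scales. A fraction $\alpha_2$ of each frame is a burst of widely spaced pulses, which sounds the slowly varying taps in $R_2$. The frame is short enough for these taps to be interpolated between bursts. It is also long enough that the taps in $R_1$ need not be tracked during a burst. Region $R_1$ therefore costs a fraction $\alpha_1$ of the data segment only. Meeting both requirements calls for a frame length proportional to $\log\snr$.

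\begin{rem}
The gain over $1-\alpha$ tends to at least $\alpha_1\alpha_2$ as $M\to\infty$, and the pre-log stays positive even if $\alpha_1+\alpha_2>1$. In this limit the rectangle that encloses the support has large area. Theorem \ref{thm:v2v} claims no gain when that rectangle is small, as it is for typical radio channels.
\end{rem}

\section{Conclusions}\label{sec:conc}
We have bounded the noncoherent pre-log of a discrete-time sparse/diffuse channel in terms of its diffuse area alone. For $\alpha\le1$, the extreme values are $1-\alpha$ and $1/(1+\alpha)$. Area is thus the right measure of channel uncertainty to first order. At second order, both the specular paths and the shape of the support matter.

The results are asymptotic in the SNR, with lower-order terms that depend on the geometry, and they do not cover a continuum of delays. We have not determined the exact pre-log of the U-shaped channel. In the limit of Section \ref{sec:v2v}, it lies between $(1-\alpha_1)(1-\alpha_2)$ and $1/(1+\min\{\alpha_1+\alpha_2,1\})$.

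\appendices

\section{Proofs of Lemmas \ref{lem:lead} and \ref{lem:samp}}\label{app:tools}
{\bf Proof of Lemma \ref{lem:lead}}: The integral $\int_{\mathbb C}|\xi-a|^{-2/(1+\eta)}e^{-|\xi|^2}d\xi$ is bounded uniformly in $a\in\mathbb C$. Nonnegativity of relative entropy with respect to the normalized integrand gives, for a scalar $\xi$,
\begin{equation}\label{eq:scalar}
\E\log|\xi-a|^2\ge(1+\eta)\ent(\xi)-2\E|\xi|^2-c_\eta.
\end{equation}
Put $f_1=f$, and let $f_{u+1}$ be the coefficient of the highest power of $\xi_u$ in $f_u$. Then $f_{n+1}=c$. If $u\notin\cU$, we have $f_u=f_{u+1}$. If $u\in\cU$, then almost surely $f_u=(\xi_u-a_u)f_{u+1}$, where $a_u$ is a function of $\xi_{u+1},\dots,\xi_n$. Apply \eqref{eq:scalar} conditionally on these variables and sum over $u\in\cU$. \hfill$\square$

{\bf Proof of Lemma \ref{lem:samp}}: Let $\mat v$ be finitely supported in $\cA+K\mathbb Z$, and set $V_a(f)=\sum_{t\equiv a}v[t]e^{-j2\pi ft}$. The quadratic form of the covariance at $\mat v$ is at least
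\[
\int_0^{1/K}\sum_{\ell\text{ in the fiber at }f}\Big|\sum_{a\in\cA}e^{-j2\pi a\ell/K}V_a(f)\Big|^2df.
\]
Also $\sum_a\int_0^{1/K}|V_a|^2df=\|\mat v\|^2/K$. It suffices to choose $|\cA|$ elements $\ell$ of each fiber such that the square matrix $(e^{-j2\pi a\ell/K})$ has smallest singular value at least $\sigma>0$. Then $\gamma=\sigma^2/K$ works.

In case (a), every such matrix is invertible by Chebotar\"ev's theorem, which states that all minors of a Fourier matrix of prime order are nonzero \cite{tao}. In case (b), consecutive $\ell$ give a Vandermonde matrix with distinct nodes, up to unimodular factors. There are finitely many matrices for each $K$, so $\sigma$ exists.

In case (c), the matrix is Vandermonde in distinct $K$th roots of unity $z_i$. The product of the distances from $z_i$ to all other $K$th roots of unity is $K$, and each distance is at most $2$. Hence $\prod_{k\ne i}|z_i-z_k|\ge K2^{-K}$. Each Lagrange polynomial is then bounded by $4^K/K$ on the unit circle, and so is the Euclidean norm of its coefficient vector. The inverse matrix has norm at most $4^K/\sqrt K$, which gives $\gamma=16^{-K}$. \hfill$\square$

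\section{Proof of Theorem \ref{thm:key}}\label{app:key}
We may assume $\eta<\beta/4$. It suffices to prove \eqref{eq:key} with an absolute multiple of $\eta$ in place of $\eta$.

\emph{Step 1: A convenient spectrum.} Cholesky elimination, starting from the last tap, gives a measurable decomposition $\mat F=\sum_m\mat v_m\mat v_m^H$. The entries of $\mat v_m$ with index above $m$ vanish, and $\mat v_m=\mat0$ whenever $v_m[m]=0$. The number of nonzero $\mat v_m(\nu)$ is $\rank\mat F(\nu)$. For small $c>0$, we can therefore choose sets
\[
\cS_m\subset\{\nu:\ |v_m[m]|^2\ge c,\ \|\mat v_m\|^2\le1/c\}
\]
whose measures $\beta_m$ have sum $\beta'\in[\beta-\eta,\beta]$.

Let $K$ be a large prime, and let $N_m(f)$ be the size of the fiber of $\cS_m$ at $f$. The Fourier coefficients of $N_m/K$ are those of $1_{\cS_m}$ at the multiples of $K$. Thus $N_m/K\to\beta_m$ in $L^2$ as $K\to\infty$. Put
\[
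k_m=\lfloor(1-\eta)\beta_mK\rfloor,\qquad\cE_m=\{f:N_m(f)<k_m\}.
\]
For large $K$ we have $\sum_m|\cE_m|\le\eta$. The set $\cE_m$ has period $1/K$, so every fiber of $\cS_m\cup\cE_m$ has at least $k_m$ elements. With $\mat e_m$ the $m$th unit vector, define the bounded spectral densities
\[
\boldsymbol\Phi_m=1_{\cS_m}\mat v_m\mat v_m^H+1_{\cE_m}\mat e_m\mat e_m^H,\qquad\boldsymbol\Phi=\sum_m\boldsymbol\Phi_m.
\]
For a diagonal matrix $\mat D$ and $\mat C\succeq0$,
\[
\det(\mat I+\mat D\mat C\mat D^H)\le\det(\mat I+\mat D\mat D^H)\det(\mat I+\mat C).
\]
Apply this to each of the added components $1_{\cE_m}\mat e_m\mat e_m^H$. Subadditivity, \eqref{eq:szego} and the power constraint give, for large $n$,
\begin{equation}\label{eq:aug}
\E\,r_{\boldsymbol\Phi}(\mat x)\le\E\,r_{\mat F}(\mat x)+\eta n\Lambda+O(n).
\end{equation}

\emph{Step 2: Dithering.} Let $\tilde{\mat x}=\mat x+\epsilon\mat w$, where the $w[t]$ are i.i.d., uniform on the unit disc, and independent of everything else. Since $\boldsymbol\Phi$ is bounded,
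\[
\tilde{\mat X}\mat C_{\boldsymbol\Phi}\tilde{\mat X}^H\preceq2\mat X\mat C_{\boldsymbol\Phi}\mat X^H+O(\epsilon^2)\mat I,
\]
and so
\begin{equation}\label{eq:dith}
r_{\boldsymbol\Phi}(\tilde{\mat x})\le r_{\boldsymbol\Phi}(\mat x)+O(n).
\end{equation}
Given $\tilde{\mat x}$ and $\mat h$, each output can be predicted with mean square error $O(\epsilon^2)$. Hence
\begin{equation}\label{eq:coh}
I(\mat x;\mat y\mid\mat h)\le I(\mat x;\tilde{\mat x})+I(\mat x;\mat y\mid\tilde{\mat x},\mat h)\le I(\mat x;\tilde{\mat x})+O(n).
\end{equation}

Order the times $0,\dots,n-1$ by their residue modulo $K$, breaking ties by size. ``Earlier'' and ``later'' refer to this order in the rest of the proof. Define
\[
\delta_u=\ent\big(\tilde x[u]\ \big|\ \tilde x[u'],\ u'\text{ later than }u\big)-\log(\pi\epsilon^2).
\]
The dither gives $\delta_u\ge0$, and the Gaussian bound gives $\delta_u\le\Lambda+\E|\tilde x[u]|^2$. By the chain rule, $\sum_u\delta_u=I(\mat x;\tilde{\mat x})$.

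\emph{Step 3: A family of minors.} Inside $\{M,\dots,K-1\}$, place disjoint intervals $\cJ_{M-1},\cJ_{M-2},\dots,\cJ_0$ from left to right, with
\[
|\cJ_m|=\lfloor(K-M)\beta_m/\beta'\rfloor.
\]
If $\beta_m>0$, then $k_m/|\cJ_m|\to(1-\eta)\beta'$ as $K\to\infty$. We fix $K$ so large that all these ratios lie in $[\beta-3\eta,1]$ and $3M/K\le\eta$.

Choose any subsets $\cA_m\subset\cJ_m$ with $|\cA_m|=k_m$. Let $\cR_m$ be the set of times in $[0,n)$ whose residues lie in $\cA_m$, and let $\cR=\bigcup_m\cR_m$. Write $\mu(t)=m$ for $t\in\cR_m$.

Factor $\mat C_{\boldsymbol\Phi_m}=\mat U_m\mat U_m^H$. The rows of $\mat U_m$ are indexed by a tap $m'$ and a time $t$, and they vanish for $m'>m$. Let $\mat W_m$ consist of the rows $(m,t)$ with $t\in\cR_m$. Lemma \ref{lem:samp}(a) gives $\mat W_m\mat W_m^H\succeq\gamma\mat I$, with $\gamma>0$ independent of $n$ and of the subsets. Let the columns of $\mat V_m$ be an orthonormal basis of the range of $\mat W_m^H$. Then $|\det(\mat W_m\mat V_m)|^2\ge\gamma^{|\cR_m|}$.

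Let $\mat X_\cR$ denote the rows of $\mat X$ in $\cR$, and define the polynomial
\[
f(\mat x)=\det\big[\mat X_\cR\mat U_{M-1}\mat V_{M-1},\ \dots,\ \mat X_\cR\mat U_0\mat V_0\big].
\]
Since $\mat V_m\mat V_m^H\preceq\mat I$, we have $|f|^2\le\det(\mat X_\cR\mat C_{\boldsymbol\Phi}\mat X_\cR^H)$. Therefore
\begin{equation}\label{eq:minor}
r_{\boldsymbol\Phi}(\mat x)\ge|\cR|\Lambda+\log|f(\mat x)|^2.
\end{equation}

\emph{Step 4: The leading term.} We claim that the leading term of $f$ is
\begin{equation}\label{eq:leadterm}
\pm\prod_m\det(\mat W_m\mat V_m)\prod_{t\in\cR}x[t-\mu(t)].
\end{equation}
The indices $t-\mu(t)$ are distinct, because $\mu$ is nonincreasing in the residue of $t$.

Expand $f$ along its blocks of columns. Each term corresponds to an assignment $\mu'$ of rows to blocks, with $|\cR_m|$ rows assigned to block $m$. In block $m$, row $t$ is a linear form in $x[t-m],\dots,x[t]$. All residues in $\cR$ are at least $M$, so $x[t-m]$ is the earliest of these variables. Hence every monomial produced by $\mu'$ is at most $\prod_tx[t-\mu'(t)]$. For $\mu'=\mu$, the coefficient of this monomial is the one in \eqref{eq:leadterm}.

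Now let $\mu'\ne\mu$, and let $t$ be the earliest row where they differ. All rows with $\mu$-value above $\mu(t)$ are earlier than $t$, and they fill the blocks with index above $\mu(t)$. It follows that $\mu'(t)<\mu(t)$, and that $\mu'(t')\le\mu(t)$ for every later row $t'$. So for $t'=t$ and for every later row $t'$, the index $t'-\mu'(t')$ is strictly later than $t-\mu(t)$. Cancel the common factors from the rows earlier than $t$. The monomial of $\mu$ then contains a variable that is earlier than every variable in the monomial of $\mu'$. This proves the claim.

\emph{Step 5: Averaging.} Let $\cU=\{t-\mu(t):t\in\cR\}$. Apply Lemma \ref{lem:lead} to $f(\tilde{\mat x})$. For each $u$,
\[
(1+\eta)\big(\delta_u+\log(\pi\epsilon^2)\big)\ge\delta_u-(1+\eta)\Lambda.
\]
Together with \eqref{eq:minor} and $|\cU|=|\cR|$, this gives
\begin{equation}\label{eq:one}
\E\,r_{\boldsymbol\Phi}(\tilde{\mat x})\ge\sum_{u\in\cU}\delta_u-\eta n\Lambda-O(n).
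\end{equation}
The numbers $\delta_u$ do not depend on the subsets $\cA_m$. Average \eqref{eq:one} over uniformly chosen subsets. If $u+m<n$ and $u+m$ has its residue in $\cJ_m$, then $u\in\cU$ with probability $k_m/|\cJ_m|\ge\beta-3\eta$. At most $2M$ residues, and at most $M$ further indices at the end of the block, are not of this form. For large $n$ these account for at most $\eta n$ indices. Using $0\le\delta_u\le\Lambda+\E|\tilde x[u]|^2$, we obtain
\[
\E\,r_{\boldsymbol\Phi}(\tilde{\mat x})\ge\beta\,I(\mat x;\tilde{\mat x})-5\eta n\Lambda-O(n).
\]
Combining this with \eqref{eq:aug}, \eqref{eq:dith} and \eqref{eq:coh} completes the proof. \hfill$\square$

\section{Proof of Theorem \ref{thm:comb}}\label{app:comb}
The spectrum has period $1/q$, so the autocorrelation of $h_0$ vanishes except at multiples of $q$. The $q$ sequences $k\mapsto h_0[qk+i]$ are therefore independent. Each has as its spectral density the indicator of $[-\alpha/2,\alpha/2]$.

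Take $n=qL$, with $L$ a multiple of $b$. Let $x[qk+i]$ be i.i.d.\ uniform on the unit disc for $0\le i<b$, and zero for $b\le i<q$. Only $b$ of the $q$ sequences affect the output. By \eqref{eq:szego},
\begin{equation}\label{eq:combr}
\limsup_{L\to\infty}\frac1nI(\mat h;\mat y\mid\mat x)\le\frac{\alpha b}q\Lambda+o(\Lambda).
\end{equation}
In view of \eqref{eq:chain} and \eqref{eq:out}, it remains to show that the noise-free output $\mat y_0$ has $\ent(\mat y_0)\ge-O(n)$.

\emph{The specular part.} In each period it acts by the $q\times b$ convolution matrix $\boldsymbol\Gamma$ of $(1+z)^a$. The left null vectors of $\boldsymbol\Gamma$ have entries $(-1)^ip(i)$, where $p$ is a polynomial of degree below $a$. No nonzero such vector vanishes at $a$ positions. Thus deleting any set $\cT$ of $a$ rows leaves an invertible matrix $\boldsymbol\Gamma^{\cT}$.

\emph{The diffuse part.} Write the $i$th sequence as $\mat U\boldsymbol\xi_i$, with independent standard Gaussian vectors $\boldsymbol\xi_i\in\mathbb C^L$. Put
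\[
\cT_k=\{ka,\dots,ka+a-1\}\bmod b,\qquad\cP_i=\{k:i\in\cT_k\}.
\]
Each $\cP_i$ consists of $a$ residue classes modulo $b$. Let $\mat W_i$ be the rows of $\mat U$ in $\cP_i$. Since $\alpha\ge a/b$, Lemma \ref{lem:samp}(b) gives $\mat W_i\mat W_i^H\succeq\gamma\mat I$. Let the columns of $\mat V_i$ be an orthonormal basis of the range of $\mat W_i^H$, and split $\boldsymbol\xi_i=\mat V_i\boldsymbol\zeta_i+\boldsymbol\xi_i^\perp$ orthogonally.

\emph{Change of variables.} Condition on all $\boldsymbol\xi_i^\perp$. The $bL$ active inputs and the $aL$ entries of the $\boldsymbol\zeta_i$ are mapped to $\mat y_0\in\mathbb C^n$ by quadratic polynomials. Let $J(\mat x,\boldsymbol\xi)$ be the Jacobian determinant of this map. By B\'ezout's theorem, each point has at most $2^n$ preimages at which $J\ne0$. Provided $J$ is not the zero polynomial, the change of variables formula gives
\begin{equation}\label{eq:jac}
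\ent(\mat y_0)\ge\ent(\mat x,\boldsymbol\zeta)+\E\log|J|^2-n\log2,
\end{equation}
where $\mat x$ stands for the active inputs. Averaging over a common phase of $\boldsymbol\xi$ and using subharmonicity gives $\E\log|J(\mat x,\boldsymbol\xi)|\ge\E\log|J(\mat x,\mat0)|$.

At $\boldsymbol\xi=\mat0$, the columns belonging to $\mat x$ form $L$ diagonal copies of $\boldsymbol\Gamma$. The columns belonging to $\boldsymbol\zeta_i$ have $x[qk+i]$ times row $k$ of $\mat U\mat V_i$ in row $qk+i$, and vanish elsewhere. Each input occurs in one row only, so $J(\mat x,\mat0)$ is affine in each input. By Laplace expansion, the coefficient of $\prod_k\prod_{i\in\cT_k}x[qk+i]$ is
\[
\pm\prod_k\det\boldsymbol\Gamma^{\cT_k}\prod_i\det(\mat W_i\mat V_i),
\]
whose modulus is at least $e^{-O(n)}$.

For $x$ uniform on the unit disc, Jensen's formula gives
\[
\E\log|A+Bx|\ge\max\{\log|A|,\ \log|B|-\tfrac12\}.
\]
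Applying this to one input at a time, we can select the coefficient above, at a total cost of at most $n/2$. Hence $\E\log|J|\ge-O(n)$, and \eqref{eq:jac} gives $\ent(\mat y_0)\ge-O(n)$.

With \eqref{eq:combr}, this proves $\chi\ge1-\alpha b/q$. For $\alpha=a/b$, the bound equals $1/(1+\alpha)$, and Theorem \ref{thm:main} gives equality. \hfill$\square$

\section{Proof of Theorem \ref{thm:single}}\label{app:single}
\emph{Achievability.} Theorem \ref{thm:main} gives $\chi\ge1-\alpha$. Now suppose that tap $d=M-1\ge1$ is a single specular path. Alternate $d$ data symbols with $d$ zeros. During the zeros the diffuse tap contributes nothing. These $d$ outputs are obtained from the preceding $d$ symbols by a known triangular matrix, whose diagonal entries have constant nonzero modulus. Hence $\chi\ge1/2$.

\emph{Converse.} Fix positive integers $k,K$ with $k/K<\alpha$ and $2k\le K$, and divide time into windows of length $K$. We may assume that $K$ divides $n$.

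We use Beurling's interpolation theorem \cite{beurling}: if a separated set of times has upper uniform density below $\alpha$, its exponentials form a Riesz sequence on any interval of length $\alpha$. Apply it to one set that has $k$ points in each window and contains every finite pattern of this kind. It follows that the covariance of $h_0$ on any set with $k$ points per window is at least $\gamma\mat I$, for a fixed $\gamma>0$.

Let $\lambda_t=\lceil\log(1+|x[t]|^2/\epsilon^2)\rceil$, so that $0\le\lambda_t\le\Lambda+1+|x[t]|^2$. In each window choose the $k$ times with the largest $\lambda_t$, breaking ties by position. Let $\cR$ be the set of all chosen times. Let $\lambda^*_t$ be the smallest chosen level in the window of $t$. Keeping only the rows in $\cR$,
\begin{equation}\label{eq:sr}
I(\mat h;\mat y\mid\mat x)\ge\E\sum_{t\in\cR}\lambda_t-O(n).
\end{equation}

Let $\Theta$ consist of all the levels $\lambda_t$ and of the values
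\[
\tilde x[t]=x[t]+\epsilon e^{\lambda_t^*/2}w[t],\qquad t\in\cR,
\]
with independent dithers $w[t]$, uniform on the unit disc. The levels are nonnegative integers with average mean at most $\Lambda+2$. Their entropy is therefore $O(n\log(2+\Lambda))$. Each $\tilde x[t]$ lies in a disc of radius $2\epsilon e^{\lambda_t/2}$. Thus
\begin{equation}\label{eq:si}
I(\mat x;\Theta)\le\E\sum_{t\in\cR}(\lambda_t-\lambda^*_t)+O(n\log(2+\Lambda)).
\end{equation}

Set $\tilde x[t]=0$ outside $\cR$, and predict $y[t]$ by $\sum_mg_m[t]\tilde x[t-m]$. Unless $t$ is among the first $M$ times of its window, the conditional mean square error is $O(\epsilon^2e^{\max\{\lambda_t,\lambda_t^*\}})$. For the excluded times we use the unconditional Gaussian bound. This gives
\begin{equation}\label{eq:sy}
\ent(\mat y\mid\Theta)-\ent(\mat z)\le\E\Big[\sum_t\lambda^*_t+\sum_{t\in\cR}(\lambda_t-\lambda^*_t)\Big]+\frac MKn\Lambda+O(n).
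\end{equation}

We have $\ent(\mat y)\le I(\mat x;\Theta)+\ent(\mat y\mid\Theta)$. Insert \eqref{eq:sr}--\eqref{eq:sy} into \eqref{eq:chain}. Apart from the error terms, a window with smallest chosen level $\lambda^*$ contributes
\[
(K-2k)\lambda^*+\sum_{t\text{ chosen}}\lambda_t\le\frac{K-k}k\sum_{t\text{ chosen}}\lambda_t.
\]
By the bound on $\lambda_t$ and the power constraint,
\[
I(\mat x;\mat y)\le\Big(1-\frac kK+\frac MK\Big)n\Lambda+O(n\log(2+\Lambda)).
\]
Let $K\to\infty$ with $k/K\to\min\{\alpha,1/2\}$. \hfill$\square$

\section{Proof of Theorem \ref{thm:v2v}}\label{app:v2v}
In this appendix, the constants in $O(M^{-1})$ and $O(M^{-1/4})$ depend only on $M_1$, $\nu_S$ and $\alpha_2$. All other error terms refer to fixed $M$. We let $n\to\infty$ through whole frames, and then $\snr\to\infty$.

\emph{Pulse spacing.} Consider the integers $D$ such that $2\nu_SD$ is congruent modulo one to some $\phi\in[(1+\alpha_2)/2,1]$. They have bounded gaps. This follows from periodicity if $\nu_S$ is rational, and from minimality of the rotation otherwise. Take the least such $D\ge M$, and put
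\[
\theta=2D\,\Delta\nu=\alpha_2+O(M^{-1}).
\]
Sampling once every $D$ steps maps the two Doppler strips, up to a common rotation, to the arcs $[0,\theta/2]$ and $[\phi-\theta/2,\phi]$. For large $M$ we have $\theta<\phi$, so these arcs do not overlap.

\emph{Frame.} A frame consists of $K=\lceil\Lambda/\sqrt M\rceil$ slots of length $D$. Its length is $T=KD\ge\sqrt M\Lambda$. Each of the first $K_0=\lfloor\theta K\rfloor-2$ slots contains a unit pulse followed by zeros. The last slot is empty. All other slots contain i.i.d.\ data, uniform on the unit disc.

\emph{Output entropy.} Let $\cT$ contain all data times, and all times that follow a pulse by $m$ steps with $M_1\le m<M$. Then $|\cT|/n=1-O(M^{-1})-o(1)$.

At a time of the second kind, $y[t]=h_m[t]+g_m[t]+z[t]$. For fixed $m$, these times select $K_0$ consecutive samples out of every $K$ from the decimated tap. Every fiber of the two arcs has at least $\theta K-2\ge K_0$ elements. By Lemma \ref{lem:samp}(c), the covariance of the samples is at least a positive constant, independent of the SNR, times $16^{-K}\mat I$. The taps are independent, so these outputs have joint entropy at least $-nK\log16-O(n)$.

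Given $\mat h$ and these outputs, the data are mapped to the outputs at the data times by a triangular matrix. Its diagonal entries are $h_0[t]+g_0[t]$, and $\E\log|h_0[t]+g_0[t]|\ge-O(1)$. The conditional entropy of those outputs is therefore at least $-O(n)$. Since $K\log16\le3\Lambda/\sqrt M+3$, inequality \eqref{eq:out} gives
\begin{equation}\label{eq:vy}
\frac{\ent(\mat y)-\ent(\mat z)}{n}\ge\big(1-O(M^{-1/4})\big)\Lambda-o(\Lambda).
\end{equation}

\emph{Channel information.} By subadditivity, we may treat each tap separately. By \eqref{eq:szego}, the taps in $R_2$ contribute at most $\alpha_2\Lambda+o(\Lambda)$ per sample in total.

A tap in $R_1$ affects the output at $K_0$ isolated times per frame and on one interval of length $L\le(1-\theta)T+2D$. By Fischer's determinant inequality, we may bound these pieces separately. The isolated times contribute $O(M^{-1})\Lambda+o(\Lambda)$ per sample.

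For the interval, put $\delta=M^{-1/4}$, $W=2\nu_S+\delta$ and $\ell=\lceil\Lambda\rceil$. With $\sinc u=\sin(\pi u)/(\pi u)$, define
\[
\varphi(t)=\sinc(Wt)\,\sinc(\delta t/\ell)^\ell.
\]
Its Fourier transform equals $1/W$ on $[-\nu_S,\nu_S]$ and vanishes outside $[-\nu_S-\delta,\nu_S+\delta]$. The band-limited extension of the tap to real times therefore satisfies
\[
h_m(t)=\sum_{i\in\mathbb Z}h_m(i/W)\,\varphi(t-i/W).
\]
Omit the terms for which $i/W$ is at distance more than $\ell/\delta$ from the interval. The root mean square error at each time in the interval is $O(\ell\pi^{-\ell})$, which is below $\epsilon$ at high SNR. At most $d=W(L+2\ell/\delta)+1$ terms remain.

The covariance $\mat C$ of the tap on the interval thus satisfies $\mat C\preceq2\mat C'+2\mat C''$, where $\mat C'$ has rank at most $d$ and trace $O(L)$, and $\mat C''$ has trace at most $L\epsilon^2$. Consequently,
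\[
\log\det(\mat I+\epsilon^{-2}\mat C)\le d\big(\Lambda+O(\log\Lambda)\big)+L\log3.
\]
Since $T\ge\sqrt M\Lambda$, we have $d/T\le2\nu_S(1-\alpha_2)+O(M^{-1/4})+o(1)$. Summing over the $M_1$ taps of $R_1$ and adding the contribution of $R_2$ gives
\begin{equation}\label{eq:vr}
\limsup_{n\to\infty}\frac{I(\mat h;\mat y\mid\mat x)}n\le\big(\alpha_2+\alpha_1(1-\alpha_2)+O(M^{-1/4})\big)\Lambda+o(\Lambda).
\end{equation}
Subtracting \eqref{eq:vr} from \eqref{eq:vy} and using \eqref{eq:chain} proves the theorem. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{karedal} J. Karedal \emph{et al.}, ``A geometry-based stochastic MIMO model for vehicle-to-vehicle communications,'' \emph{IEEE Trans. Wireless Commun.}, vol. 8, 2009.
\bibitem{beygi} S. Beygi, U. Mitra, and E. G. Str\"om, ``Nested sparse approximation: Structured estimation of V2V channels using geometry-based stochastic channel model,'' arXiv:1412.2999, 2014.
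\bibitem{michelusi} N. Michelusi, U. Mitra, A. F. Molisch, and M. Zorzi, ``UWB sparse/diffuse channels, Part I: Channel models and Bayesian estimators,'' \emph{IEEE Trans. Signal Process.}, vol. 60, 2012.
\bibitem{bello} P. A. Bello, ``Measurement of random time-variant linear channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 15, 1969.
\bibitem{pfander} G. E. Pfander and D. Walnut, ``Sampling and reconstruction of operators,'' arXiv:1503.00628, 2015.
\bibitem{lapidoth} A. Lapidoth, ``On the asymptotic capacity of stationary Gaussian fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{koch} T. Koch and A. Lapidoth, ``On multipath fading channels at high SNR,'' arXiv:0801.0672 and arXiv:0901.0521.
\bibitem{kannu1} A. P. Kannu and P. Schniter, ``On the spectral efficiency of noncoherent doubly selective block-fading channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
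\bibitem{kannu2} A. P. Kannu and P. Schniter, ``On communication over unknown sparse frequency-selective block-fading channels,'' arXiv:1006.1548.
\bibitem{durisi} G. Durisi, V. I. Morgenshtern, and H. B\"olcskei, ``On the sensitivity of continuous-time noncoherent fading channel capacity,'' arXiv:1107.2527.
\bibitem{zheng} L. Zheng and D. N. C. Tse, ``Communication on the Grassmann manifold: A geometric approach to the noncoherent multiple-antenna channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{orellana} P. Orellana, Z. Li, J.-M. Kelif, S. Yang, and S. Shamai, ``Capacity bounds on Doppler OFDM channels,'' arXiv:2602.04862, 2026.
\bibitem{lawrence} J. Lawrence, G. E. Pfander, and D. Walnut, ``Linear independence of Gabor systems in finite dimensional vector spaces,'' \emph{J. Fourier Anal. Appl.}, vol. 11, 2005.
\bibitem{malikiosis} R.-D. Malikiosis, ``A note on Gabor frames in finite dimensions,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 38, 2015.
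\bibitem{morgenshtern} V. I. Morgenshtern \emph{et al.}, ``Capacity pre-log of noncoherent SIMO channels via Hironaka's theorem,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{koliander} G. Koliander, E. Riegler, G. Durisi, and F. Hlawatsch, ``Degrees of freedom of generic block-fading MIMO channels without a priori channel state information,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{venkat} R. Venkataramani and Y. Bresler, ``Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.
\bibitem{demailly} J.-P. Demailly and J. Koll\'ar, ``Semi-continuity of complex singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds,'' \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, vol. 34, 2001.
\bibitem{wiener} N. Wiener and P. Masani, ``The prediction theory of multivariate stochastic processes, I,'' \emph{Acta Math.}, vol. 98, 1957.
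\bibitem{tao} T. Tao, ``An uncertainty principle for cyclic groups of prime order,'' \emph{Math. Res. Lett.}, vol. 12, 2005.
\bibitem{beurling} A. Beurling, ``Interpolation for an interval in $\mathbb R^1$,'' in \emph{The Collected Works of Arne Beurling}, vol. 2. Birkh\"auser, 1989.
\end{thebibliography}

\end{document}
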